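\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\mR}{\mathbb{R}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\bP}{\mathbf{\Phi}}
\newcommand{\bX}{\mathbf{\Xi}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bI}{\mathbf{I_\Phi}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}

\title{Differential Privacy of Large Margin Gaussian Classifiers
without Jacobians}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A classifier trained on personal records can disclose those records, and a
common defense is to perturb the training objective. Pathak and Raj stated a
differential privacy theorem of this kind for large margin multi-class Gaussian
classifiers. We show that the theorem is false for the mechanism as printed.
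After the standard corrections to the mechanism, we prove the stated privacy
bound for any number of classes, keeping the semidefinite constraints and the
Huber loss. The proof maps one perturbation to another and uses the fact that a
Lipschitz map has bounded effect on volume. It needs none of the Hessians,
determinants or limiting arguments of earlier proofs. The two excess risk bounds
then take a few lines each.
\end{abstract}

\section{Introduction}

Classifiers are routinely fitted to medical, financial and other confidential
records, and their parameters carry information about the people concerned.
\emph{Differential privacy}~\cite{DMNS06} limits this information by requiring
that no single record have much influence on the distribution of the output. One
way to meet the requirement is \emph{objective perturbation}~\cite{CM08,CMS11},
in which a random linear term is added to the function minimized in training.

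Pathak and Raj~\cite{PR10} applied this method to the multi-class Gaussian
classifiers of Sha and Saul~\cite{SS06}. Their main result, Theorem~1
of~\cite{PR10}, asserts that with $n$ records and regularization parameter
$\lambda$ the classifier is $(\epsilon+k)$-differentially private, where
\begin{equation}\label{eqn:k}
  k=\log\Bigl(1+\frac{2\alpha}{n\lambda}+\frac{\alpha^2}{n^2\lambda^2}\Bigr)
\end{equation}
and $\alpha$ is a constant. The central step, a bound on a ratio of Jacobian
determinants, is omitted there with a reference to~\cite{CMS11}.

Taken literally, this theorem cannot be proved. We show in
Section~\ref{sec:mechanism} that the printed objective has no minimizer with
probability at least one half, and that a minimizer, when there is one, can reveal
a label with certainty. We therefore correct the mechanism by adding a quadratic
regularizer and giving each class its own suitably scaled perturbation matrix.
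Neither correction suffices without the other. For the corrected mechanism we
prove the bound $\epsilon+k$ with no restriction on $n$, $\lambda$, $\epsilon$,
the dimension or the number of classes.

The corrections are standard, and our main contribution is the proof. Earlier
arguments compute the density of the learned classifier. We instead compare the
perturbations that lead to the same classifier on two adjacent datasets. They are
related by a Lipschitz map that moves each point a short distance and only along a
fixed subspace of low dimension. The distance accounts for $\epsilon$, and the
Lipschitz constant, raised to that dimension, accounts for $k$.

\section{Differential Privacy}

Two datasets of $n$ records are \emph{adjacent} if one is obtained from the other
by replacing a single record.

\begin{definition}
A randomized algorithm $\mathcal{A}$ is $\epsilon$-differentially private if
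\[ P(\mathcal{A}(D)\in S)\le e^{\epsilon}\,P(\mathcal{A}(D')\in S) \]
for every ordered pair of adjacent datasets $D,D'$ and every Borel set $S$.
\end{definition}

Equivalently, the logarithm of the likelihood ratio of the two output
distributions lies in $[-\epsilon,\epsilon]$ almost surely, which is the form
used in~\cite{PR10}.

\subsection{Related Work}

Chaudhuri and Monteleoni~\cite{CM08} introduced objective perturbation. They
observed that two perturbations giving the same output on adjacent datasets differ
by a difference of loss gradients, and we start from the same observation.
Chaudhuri, Monteleoni and Sarwate~\cite{CMS11} corrected and generalized that
analysis. They obtain the output density by a change of variables, write the
Jacobian in terms of Hessians, and bound a ratio of determinants through the
eigenvalues of a rank two update. This requires an unconstrained and twice
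differentiable objective, so the Huber loss needs an additional argument.

Kifer, Smith and Thakurta~\cite{KST12} admit convex constraints and
nondifferentiable regularizers. They approximate the problem by smooth
unconstrained ones, apply the determinant argument to those, and prove a limit
theorem for differential privacy. Van der Maaten and Hannun~\cite{MH20} extend the
determinant argument to multi-class linear models with continuous Hessians. These
works are the closest to ours, and the mechanism we analyze follows their design.
The shortest earlier route that we know to Theorem~\ref{thm:privacy} combines
the multi-class determinant bound, a separate treatment of the Huber loss and the
limit theorem. Recent work on objective perturbation continues to use the change
of variables~\cite{RKW23,WA26} and, for constraints, successive
approximation~\cite{CC26}.

Proving privacy by mapping the noise of one run to that of another is also a known
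idea. It appears as randomness alignment in Zhang and Kifer~\cite{ZK17}, and Neel
\emph{et al.}~\cite{NRVW20} use such a map for objective perturbation over
discrete domains. The step that we have not seen before is to bound the volume
distortion of the map by its Lipschitz constant on low-dimensional slices. This
one step replaces all three parts of the earlier route.

\section{Large Margin Gaussian Classifiers}

We recall the model of~\cite{SS06,PR10}, with $d\ge1$ features and $C\ge2$
classes. A record is a pair $(\bx,y)$, where $y\in\{1,\ldots,C\}$ and
$\bx\in\mR^{d+1}$ is the feature vector with a constant coordinate appended. As
in~\cite{PR10} we assume $\|\bx\|\le1$, which for bounded data is a matter of
scaling. The centroid, inverse covariance and offset of class $c$ are encoded in
one positive semidefinite matrix $\bP_c$ of order $d+1$. The predicted label of
$\bx$ is the class with the least value of $\bx^T\bP_c\bx$.

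Let $H$ be the space of $C$-tuples $\bP=(\bP_1,\ldots,\bP_C)$ of symmetric
matrices of order $d+1$, with the entrywise inner product and its norm. Let
$K\subset H$ be the closed convex cone of positive semidefinite tuples. Training
minimizes over $K$ the function
\begin{equation}
  J_0(\bP)=L(\bP)+\lambda\sum_c\ip{\bI}{\bP_c},
  \qquad \bI=\operatorname{diag}(1,\ldots,1,0),
\end{equation}
where $\lambda>0$, the second term is the trace regularizer, and
\[
  L(\bP)=\sum_{i=1}^n\ell(\bP;\bx_i,y_i),\qquad
  \ell(\bP;\bx,y)=\sum_{c\ne y}\varphi\bigl(\bx^T(\bP_c-\bP_y)\bx\bigr).
\]
Here $\varphi$ is the Huber smoothing, with width $h>0$, of the hinge loss:
\[
  \varphi(t)=\begin{cases}
    0 & \text{if } t>1+h,\\
    (1+h-t)^2/(4h)\quad & \text{if } |t-1|\le h,\\
    1-t & \text{if } t<1-h.
  \end{cases}
\]
We use only that $\varphi$ is convex and nonnegative, that $|\varphi'|\le1$, that
$\varphi'$ is $\frac1{2h}$-Lipschitz, and that $\varphi'(0)<0$.\footnote{The Huber
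formula printed in~\cite{PR10} has inconsistent signs and drops the unit margin of
the hinge loss it replaces. The listed properties hold with or without the margin.}

\section{Differentially Private Large Margin Gaussian Classifiers}
\label{sec:mechanism}

For $\mu\ge0$ put
\begin{equation}
  J(\bP)=J_0(\bP)+\frac{\mu}{2}\|\bP\|^2 .
\end{equation}
The mechanism of~\cite{PR10} takes $\mu=0$, draws a single square matrix $\bb_0$
with density proportional to $\exp(-\epsilon\|\bb_0\|/2)$, and minimizes
\begin{equation}\label{eqn:printed}
  J(\bP)+\sum_c\ip{\bb_0}{\bP_c}
\end{equation}
over $K$. Its analysis treats the Huber loss as strongly convex, which it is not.
It also assumes that one matrix $\bb_0$ can satisfy the optimality conditions of
all $C$ classes at a prescribed classifier. The next proposition shows that the
conclusion fails as well. It explains our corrections and is not used in
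Section~\ref{sec:analysis}.

\begin{proposition}\label{prop:false}
Let $C=2$ and let $n$ be odd.
\begin{enumerate}
\item[(a)] For $\mu=0$, the function \eqref{eqn:printed} is unbounded below on $K$
with probability at least $1/2$, on every dataset.
\item[(b)] For every $\mu\ge0$, releasing a minimizer of \eqref{eqn:printed}, or
reporting failure if there is none, is not $\epsilon'$-differentially private for
any finite $\epsilon'$.
\item[(c)] Fix $n,d,h,\epsilon,\alpha$ and a sufficiently small $\delta>0$. For
large $\lambda$, no $(\epsilon+k)$-differentially private algorithm with output
$\bP^p\in K$ satisfies on every dataset the bound of Theorem~2 of~\cite{PR10},
namely that with probability at least $1-\delta$,
\begin{equation}\label{eqn:claimed}
  J_0(\bP^p)-\inf_K J_0\le
  \frac{8(d+1)^4C}{\epsilon^2\lambda}\log^2\Bigl(\frac d\delta\Bigr).
\end{equation}
\end{enumerate}
\end{proposition}

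\begin{proof}
Let $\be=(0,\ldots,0,1)^T$, the instance whose features are all zero.

(a) On the ray $\bP_1=\bP_2=\tau\be\be^T$, $\tau\ge0$, the function $J_0$ is
constant. The perturbation has slope $2\be^T\bb_0\be$, which is negative with
probability $1/2$.

(b) Write $n=2q+1$. Let $D$ consist of $q+1$ records $(\be,1)$ and $q$ records
$(\be,2)$, and obtain $D'$ by changing one label from $1$ to $2$. With
$t=\be^T(\bP_2-\bP_1)\be$, the loss is $f(t)=(q+1)\varphi(t)+q\varphi(-t)$ on $D$
and $f(-t)$ on $D'$. Since $f$ is convex and $f'(0)=\varphi'(0)<0$, we have
$f(t)>f(0)$ for $t<0$. The other terms of \eqref{eqn:printed} are
\[
  \ip{\bQ}{\bP_1+\bP_2}+\frac\mu2\|\bP\|^2,\qquad
  \bQ=\lambda\bI+\tfrac12(\bb_0+\bb_0^T).
\]
On $D'$ no minimizer has $t>0$, because replacing both matrices by their average
would lower the loss without raising the other terms.

On $D$, suppose that $\bQ$ is positive definite and $\be^T\bQ\be<|f'(0)|$. These
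conditions define an open set of matrices $\bb_0$ containing the small positive
multiples of the identity, so they hold with positive probability. The objective
is then coercive on $K$ and has a minimizer. Its value is at least $f(0)$ wherever
$t\le0$, and is below $f(0)$ at $(\mathbf 0,\tau\be\be^T)$ for small $\tau>0$.
Thus the event $t>0$ has positive probability on $D$ and is impossible on $D'$.

(c) Keep the same datasets. Multiples of $\be\be^T$ realize every $t$ with zero
trace penalty, so $\inf_KJ_0=\inf f$. The gap $\gamma=f(0)-\inf f$ is positive and
independent of $\lambda$. Let $\delta$ satisfy $1-\delta>e^{\epsilon+1}\delta$,
and take $\lambda$ so large that $k\le1$ and the right side of \eqref{eqn:claimed}
is below $\gamma$. Then \eqref{eqn:claimed} forces $t>0$ on $D$ and $t<0$ on $D'$.
The event $t>0$ thus has probability at least $1-\delta$ on $D$ and at most
$\delta$ on $D'$, which contradicts privacy. \qed
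\end{proof}

So the objective has to change, and the classes cannot share one perturbation. The
\emph{corrected mechanism} takes $\mu>0$ and draws a tuple
$\bb=(\bb_1,\ldots,\bb_C)\in H$ with density
\begin{equation}\label{eqn:density}
  p(\bb)\propto\exp\Bigl(-\frac{\epsilon}{2C}\|\bb\|\Bigr).
\end{equation}
It releases $\bP^p=M(\bb)$, where
\begin{equation}\label{eqn:mechanism}
  M(\bb)=\operatorname*{argmin}_{\bP\in K}\ \bigl[J(\bP)+\ip{\bb}{\bP}\bigr].
\end{equation}
The minimizer exists and is unique because $J$ is continuous and $\mu$-strongly
convex. The factor $C$ in \eqref{eqn:density} reflects the $C-1$ loss terms that
each record contributes. The theorems below hold for every $\mu>0$, and the choice
$\mu=C^2\max\{n\lambda,\,C\lambda,\,1/h\}$ gives all three bounds stated
in~\cite{PR10} at once.

\section{Theoretical Analysis}\label{sec:analysis}

\subsection{Proof of Differential Privacy}

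We need two routine facts, proved in the appendix. Lemma~\ref{lem:loss} bounds the
gradient of the loss of one record, and Lemma~\ref{lem:stable} says that $M$ is
$1/\mu$-Lipschitz. We also use the first order condition for a convex program: a
point $\bP\in K$ equals $M(\bb)$ if and only if
\begin{equation}\label{eqn:opt}
  \ip{\nabla J(\bP)+\bb}{\bX-\bP}\ge0\qquad\text{for all }\bX\in K.
\end{equation}
Finally, if $T:\mR^r\to\mR^r$ is $\kappa$-Lipschitz, then
\begin{equation}\label{eqn:volume}
  \vol(T(E))\le\kappa^r\vol(E)\qquad\text{for all }E\subseteq\mR^r,
\end{equation}
where $\vol$ is Lebesgue outer measure~\cite[Chapter~2]{EG92}. This textbook fact
holds because outer measure can be computed from covers by balls, and $T$ sends
each ball into a ball of $\kappa$ times the radius.

\begin{theorem}\label{thm:privacy}
The corrected mechanism is $\epsilon'$-differentially private with
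\[
  \epsilon'=\epsilon+2(C-1)\log\Bigl(1+\frac{C}{h\mu}\Bigr).
\]
In particular, if $\mu\ge\max\{n\lambda,\,C^2/h\}$, then $\epsilon'\le\epsilon+k$,
with $k$ as in \eqref{eqn:k} and $\alpha=2C^2/h$.
\end{theorem}

\begin{proof}
Let $J,M$ and $J',M'$ belong to two adjacent datasets, and put
$g=\nabla J'-\nabla J$. Only the two differing records contribute to $g$. By
Lemma~\ref{lem:loss}, $g$ has norm at most $2C$, is $C/h$-Lipschitz, and takes its
values in a fixed subspace $V\subset H$ of dimension $r=2(C-1)$. Define
\[
  T(\bb)=\bb+g(M'(\bb)).
\]
At the point $\bP=M'(\bb)$ we have $\nabla J(\bP)+T(\bb)=\nabla J'(\bP)+\bb$, so
\eqref{eqn:opt} gives
\begin{equation}\label{eqn:same}
  M(T(\bb))=M'(\bb).
\end{equation}
In the same way, $\bb'=\bb-g(M(\bb))$ satisfies $M'(\bb')=M(\bb)$, and hence
$T(\bb')=\bb$. Thus $T$ maps each translate of $V$ onto itself. By
Lemma~\ref{lem:stable}, $T$ is Lipschitz with constant $\kappa=1+C/(h\mu)$.

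Let $F\ge0$ be a Borel function on $H$. Within any translate of $V$, the set
$\{F>s\}$ is the image under $T$ of the set $\{F\circ T>s\}$. By
\eqref{eqn:volume}, the $r$-dimensional volume of the first is at most $\kappa^r$
times that of the second. Integrating over $s>0$ and over the translates gives
\[
  \int_H F\le\kappa^r\int_H F\circ T.
\]
For a Borel set $S$, take $F(\bb)=p(\bb)\,1_S(M(\bb))$. Since
$\|T(\bb)-\bb\|\le2C$, we have $p(T(\bb))\le e^\epsilon p(\bb)$. Together with
\eqref{eqn:same} this yields
\begin{align*}
  P(M(\bb)\in S)&\le\kappa^r\int_H p(T(\bb))\,1_S(M'(\bb))\,d\bb\\
  &\le\kappa^re^\epsilon\,P(M'(\bb)\in S),
\end{align*}
which is the first claim. For the second, $u=C^2/(h\mu)$ is at most $1$, so
$\kappa^{C-1}\le e^u\le1+2u\le1+\alpha/(n\lambda)$. Squaring gives
$\kappa^r\le e^k$. \qed
\end{proof}

The constraint enters only through \eqref{eqn:opt}, so the boundary of $K$ needs no
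separate treatment. This matters here, because $M(\bb)=\mathbf 0$ whenever
$\nabla J(\mathbf 0)+\bb\in K$. The output therefore has an atom, and there is no
Lebesgue density for a change of variables to compute.

The proof is not special to Gaussian classifiers. Take any differentiable
$\mu$-strongly convex objectives on a closed convex set. If $g$ has norm at most
$\Delta$, is $\beta$-Lipschitz and takes values in an $r$-dimensional subspace,
then noise with density proportional to $\exp(-\epsilon\|\bb\|/\Delta)$ gives
$\epsilon'=\epsilon+r\log(1+\beta/\mu)$. For the binary linear classifiers
of~\cite{CMS11} we have $\Delta=2$, $r=2$ and $\mu=n\lambda$. If the second
derivative of the scalar loss is at most $\alpha$, then $\beta=\alpha$, since the
derivative of $g$ is a difference of two positive semidefinite matrices of
operator norm at most $\alpha$. This recovers their bound, which is exactly
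\eqref{eqn:k}. We make no claim to the best constant: in that setting a finer
determinant calculation halves $k$ (see~\cite{WA26}).

\subsection{Analysis of Excess Error}

We compare $\bP^p$ with the minimizer $\bP^*=M(\mathbf 0)$ of the unperturbed
objective $J$. Let $0<\delta\le1/e$. By Lemmas~\ref{lem:stable}
and~\ref{lem:tail}, with probability at least $1-\delta$,
\begin{equation}\label{eqn:close}
  \mu\|\bP^p-\bP^*\|\le\|\bb\|\le\rho,\qquad
  \rho=\frac{\sqrt8\,(d+1)^2C^2}{\epsilon}\log\Bigl(\frac d\delta\Bigr).
\end{equation}
We begin with the regularized empirical risk, where the argument is the usual one
for objective perturbation~\cite{CMS11,KST12}.

\begin{theorem}\label{thm:empirical}
With probability at least $1-\delta$, we have $J(\bP^p)\le J(\bP^*)+\rho^2/\mu$.
If $\mu\ge C^3\lambda$, this implies
\[
  J(\bP^p)\le J(\bP^*)
  +\frac{8(d+1)^4C}{\epsilon^2\lambda}\log^2\Bigl(\frac d\delta\Bigr).
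\]
\end{theorem}

\begin{proof}
The optimality of $\bP^p$ in \eqref{eqn:mechanism} gives
$J(\bP^p)-J(\bP^*)\le\ip{\bb}{\bP^*-\bP^p}$. By the Cauchy--Schwarz inequality and
\eqref{eqn:close}, this is at most $\rho^2/\mu$. \qed
\end{proof}

The \emph{true risk} of a classifier is $\tilde L(\bP)=\mE[L(\bP)]$, the
expectation being over a fresh sample of $n$ records.

\begin{theorem}\label{thm:true}
With probability at least $1-\delta$, we have
$\tilde L(\bP^p)\le\tilde L(\bP^*)+nC\rho/\mu$. If $\mu\ge C^2n\lambda$, this
implies
\[
  \tilde L(\bP^p)\le\tilde L(\bP^*)
  +\frac{\sqrt8\,(d+1)^2C}{\epsilon\lambda}\log\Bigl(\frac d\delta\Bigr).
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:loss}, $L$ is $nC$-Lipschitz for every sample, and hence so is
$\tilde L$. Now apply \eqref{eqn:close}. \qed
\end{proof}

The bound stated in Theorem~3 of~\cite{PR10} has $4\sqrt d$ in place of $\sqrt8$
and two further positive terms, so it follows for the corrected mechanism.

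Both theorems measure only the cost of the noise, since $\bP^*$ itself depends on
$\mu$. The quadratic term has a cost of its own. As $J_0\le J$ and $\bP^*$
minimizes $J$, on the event of Theorem~\ref{thm:empirical} every $\bP\in K$
satisfies
\[
  J_0(\bP^p)\le J_0(\bP)+\frac\mu2\|\bP\|^2+\frac{\rho^2}{\mu}.
\]
By Proposition~\ref{prop:false}(c), no private algorithm can replace this by
\eqref{eqn:claimed} for all $\lambda$.

\section{Conclusion}

The privacy theorem of~\cite{PR10} is false as printed, but its bound holds once
the objective is made strongly convex and every class receives its own
perturbation. The proof needs only the first order optimality condition, the
stability of the minimizer and the effect of a Lipschitz map on volume. The same
stability estimate gives both excess risk bounds. It would be interesting to know
whether an equally short argument gives the sharper constant of the determinant
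method, or covers losses whose Hessians have low rank although their gradients lie
in no fixed subspace of low dimension.

\section*{Appendix}

\begin{lemma}\label{lem:loss}
For a record $(\bx,y)$ with $\|\bx\|\le1$, the map
$\bP\mapsto\nabla\ell(\bP;\bx,y)$ has norm at most $C$, is $C/(2h)$-Lipschitz, and
takes its values in a subspace of dimension at most $C-1$ that depends only on the
record.
\end{lemma}

\begin{proof}
Define $A:H\to\mR^{C-1}$ by $A\bP=(\bx^T(\bP_c-\bP_y)\bx)_{c\ne y}$. Its adjoint
sends $\bv$ to the tuple with $v_c\bx\bx^T$ in position $c\ne y$ and
$-(\sum_cv_c)\bx\bx^T$ in position $y$. Hence
$\|A^*\bv\|^2\le\|\bv\|^2+(\sum_cv_c)^2\le C\|\bv\|^2$, so $A$ and $A^*$ have
operator norm at most $\sqrt C$. All three claims now follow from
$\nabla\ell=A^*\varphi'(A\bP)$, where $\varphi'$ acts on each coordinate, is
bounded by $1$ and is $\frac1{2h}$-Lipschitz. \qed
\end{proof}

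\begin{lemma}\label{lem:stable}
For every dataset, $\|M(\bb)-M(\bb')\|\le\|\bb-\bb'\|/\mu$.
\end{lemma}

\begin{proof}
This is the standard stability estimate (compare~\cite{CMS11}). Let $\bP=M(\bb)$
and $\bP'=M(\bb')$. Write \eqref{eqn:opt} for each of these points with the other
as $\bX$, and add. With the strong convexity of $J$ this gives
\[
  \mu\|\bP-\bP'\|^2\le\ip{\nabla J(\bP)-\nabla J(\bP')}{\bP-\bP'}
  \le\ip{\bb'-\bb}{\bP-\bP'}.
\]
The Cauchy--Schwarz inequality finishes the proof. \qed
\end{proof}

\begin{lemma}\label{lem:tail}
For $0<\delta\le1/e$ and $\rho$ as in \eqref{eqn:close}, we have
$P(\|\bb\|>\rho)\le\delta$.
\end{lemma}

\begin{proof}
Let $N=\dim H=C(d+1)(d+2)/2$. By polar coordinates, $X=\epsilon\|\bb\|/(2C)$ has
the $\Gamma(N,1)$ distribution, so $\mE[e^{X/2}]=2^N$. By Markov's inequality, with
probability at least $1-\delta$,
\[
  \|\bb\|\le\frac{4C}{\epsilon}\Bigl(N\log2+\log\frac1\delta\Bigr)
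  \le\frac{4C}{\epsilon}(N\log2+1)\log\Bigl(\frac d\delta\Bigr).
\]
Put $m=C(d+1)^2$. Then $m\ge8$ and $N\le3m/4$, so $N\log2+1\le0.65\,m<m/\sqrt2$,
and the right side is at most $\rho$. \qed
\end{proof}

\end{document}
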